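# A Splitting Set Theorem for Epistemic Specifications Without Safety

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting sets allow the world views of an epistemic specification to be computed in parts. The known theorems restrict the top of the program. Watson's theorem assumes a semantic safety condition, and later ones forbid the top to use atoms of the bottom objectively. We prove a splitting set theorem with neither restriction, for ground programs of any size. It puts world views in one-to-one correspondence with matching pairs of *open views*, which are defined for the bottom and the top separately. The theorem holds for Gelfond's original semantics (G91) and for the semantics G11, K15 and FAEEL.

For G91 we obtain three further results. We characterize the tops for which the ordinary world views of every bottom suffice. We show that, for a finite bottom and top sharing $k$ atoms, $\Theta(3^m/\sqrt m)$ bits of communication, where $m=2^k$, are necessary and sufficient to decide whether a world view exists. Finally, we count the world views of finite stratified programs, safe or not, with a linear number of answer set computations when boundedly many atoms cross each boundary between strata.

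## 1 Introduction

A logic program with several answer sets leaves some questions undecided, and a reasoner often needs to act on that fact. Epistemic specifications [Gel91, Gel94] make this possible by adding the modal operators $K$ and $M$ to disjunctive programs. Their meaning is given by world views, which are collections of belief sets. The original semantics, usually called G91, has been followed by several others, among them G11 [Gel11], K15 [KWB+15] and FAEEL [CFF19]. A survey can be found in [FFG22].

Deciding whether a finite program has a G91 world view is $\Sigma^P_3$-complete [Tru11], so it is useful to solve programs in parts. For ordinary programs this is done with splitting sets [LT94]. Watson [Wat00] extended the method to finite epistemic specifications that are *safe*, which roughly means that the top never eliminates a belief set of the bottom. He showed that his theorem fails without safety, and he conjectured that it extends to infinite programs.

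Cabalar, Fandinno and Fariñas del Cerro [CFF21] replaced safety by a syntactic requirement: the top may mention atoms of the bottom only inside subjective literals. They proved the resulting *epistemic splitting* property for G91 and refuted it for G11 and K15. Fandinno [Fan19] proved it for FAEEL, and Costantini and Formisano [CF24] studied a top-down variant for the same splitting sets. None of these results covers a top that discards some belief sets of the bottom through a constraint as simple as $\leftarrow b$.

This paper contains the following results.

1. A splitting theorem for every splitting set of every ground program, under G91, G11, K15 and FAEEL (Theorem 1 and Corollary 1). It also applies to any number of parts that refer to one another, provided their positive dependencies can be ranked.
2. For G91, a necessary and sufficient condition on a top under which the world views of every bottom suffice (Theorem 2). The same theorem yields Watson's result, now for infinite programs as well, and the main theorem of [CFF21].
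3. For G91 and finite programs, an exact description of what a top can observe of a bottom, with matching bounds on the communication between them (Theorem 3).
4. For G91, an algorithm for finite stratified programs that needs no safety. Its overhead is doubly exponential in the number of atoms crossing a boundary between strata, and this is unavoidable under the Exponential Time Hypothesis (Theorem 4).

We borrow modules and their join from the module theorems for ordinary programs [OJ08, JOTW09, FLLP09]. Carrying unwanted partial solutions along until they are refuted is familiar from dynamic programming on tree decompositions. That technique was applied to epistemic programs in [HMW20], and combined with solver calls in [BHW21].

Section 2 reviews the language, and Section 3 presents the main theorem. Section 4 relates it to safety, and Section 5 shows in what sense it is optimal. Section 6 treats stratified programs.

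## 2 Epistemic Specifications

### 2.1 Syntax

Let $At$ be a set of ground atoms, of any cardinality. An *objective literal* has the form $a$, $not\ a$ or $not\ not\ a$, where $a\in At$. A *subjective literal* has the form $K\ell$, $M\ell$, $\neg K\ell$ or $\neg M\ell$, where $\ell$ is objective. A *rule* $r$ has the form
$$a_1\ or\ \dots\ or\ a_n\leftarrow G_1,\dots,G_l ,$$
where the $a_i$ are atoms and the $G_j$ are literals. It is a *constraint* if $n=0$. We use the following notation:

- $head(r)=\{a_1,\dots,a_n\}$;
- $pos(r)$ is the set of atoms $a$ such that some $G_j$ is $a$;
- $kpos(r)$ is the set of atoms $a$ such that some $G_j$ is $Ka$.

A *program* is a possibly infinite set of rules. It is *objective* if it has no subjective literals.

A classically negated atom $\neg p$ is treated as a new atom, accompanied by the constraint $\leftarrow p,\neg p$. With this convention, the G91 world views defined below are the consistent nonempty world views of [Wat00].

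### 2.2 Semantics

Let $\Pi$ be objective and $A\subseteq At$. The program $\Pi^A$ is obtained by replacing each literal that begins with $not$ by its truth value in $A$. The set $A$ is a *belief set* of $\Pi$ if it is a minimal model of $\Pi^A$. We write $bs(\Pi)$ for the collection of belief sets.

For a collection $W$ of sets of atoms, let $W|_S=\{A\cap S:A\in W\}$. If $W$ is nonempty, $K\ell$ is true in $W$ when $\ell$ holds in every member, and $M\ell$ is true when $\ell$ holds in some member. The *G91 reduct* $\Pi^W$ replaces each subjective literal by its truth value in $W$. A *world view* of $\Pi$ is a nonempty $W$ with $W=bs(\Pi^W)$.

**Example 1.** The following program simplifies Watson's example of an unsafe split.

1. $a\ or\ b\leftarrow$
2. $c\leftarrow Mb$
3. $\leftarrow b$

Rules 1 and 2 have the single world view $\{\{a,c\},\{b,c\}\}$. The whole program has the single world view $\{\{a\}\}$.

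G11 and K15 use the same fixpoint equation with other reducts, and we need only one property of them. Call a reduct *local* if it replaces each subjective literal $G$ about an atom $a$ by a truth value or by an objective literal about $a$, in such a way that

- the replacement depends only on $G$ and $W|_{\{a\}}$, and
- the replacement is the atom $a$ itself only if $G$ is $Ka$.

The reducts of G91, G11 and K15 are local. For instance, K15 reads $M\ell$ as $\neg K\,not\ \ell$ and $\neg$ as $not$. It replaces $K\ell$ by $\ell$ if $K\ell$ is true in $W$, and by falsity otherwise.

FAEEL is described through foundedness. Let $\mathcal S$ be a nonempty set of pairs $(\Delta,A)$ with $A\in W$ and $\emptyset\ne\Delta\subseteq A$. A rule $r$ *supports* $(\Delta,A)\in\mathcal S$ if

- its objective body literals are true in $A$ and its subjective ones are true in $W$,
- $\emptyset\neq head(r)\cap A\subseteq\Delta$ and $pos(r)\cap\Delta=\emptyset$, and
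- $kpos(r)\cap\Delta'=\emptyset$ for every $(\Delta',A')\in\mathcal S$.

We call $\mathcal S$ *unfounded* if none of its pairs is supported by a rule of $\Pi$. We call $W$ *founded* if it has no unfounded set. (In [CFF19], $\Delta$ need only meet $A$. Replacing each $\Delta$ by $\Delta\cap A$ preserves unfoundedness, so the definitions agree.) By the Main Theorem of [CFF19], the FAEEL world views of a program are exactly its founded G91 world views.

## 3 Splitting Sets

We begin with splitting sets, and then pass to a more general notion for which the proof is the same.

**Definition 1 (Splitting Set).** A set $U\subseteq At$ *splits* $\Pi$ into a *bottom* $B$ and a *top* $T$ if $\Pi=B\cup T$, all atoms of $B$ are in $U$, and no head atom of $T$ is in $U$. An *interface* of the split is a set $I\subseteq U$ containing every atom of $U$ that occurs in $T$.

**Definition 2 (Module).** A *module* is a triple $P=(\Pi,O,S)$, where $O\subseteq S\subseteq At$, all atoms of $\Pi$ are in $S$, and all its head atoms are in $O$. If $\Pi$ is objective, a *belief set* of $P$ is a model $A\subseteq S$ of $\Pi$ such that no $H$ with $A\setminus O\subseteq H\subsetneq A$ is a model of $\Pi^A$. In general, $bs(P,X)$ denotes the collection of belief sets of $(\Pi^X,O,S)$.

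The atoms of $S\setminus O$ are thus inputs, and they need no justification. Accordingly, foundedness *for* $P$ is defined as in Section 2, using only pairs with $\Delta\subseteq O$.

**Definition 3 (Decomposition).** A *decomposition* of $\Pi$ is a nonempty family of modules $P_i=(\Pi_i,O_i,S_i)$ such that $\Pi=\bigcup_i\Pi_i$, the sets $O_i$ are disjoint and cover $At$, and the atoms can be given ordinal ranks so that

- atoms of equal rank belong to the same $O_i$, and
- in each rule $r$, every atom of $pos(r)$ has rank at most that of every atom of $head(r)$.

The decomposition is *strict* if the ranks can be chosen so that the second condition also holds for $kpos(r)$. An *interface* is a set $I\subseteq At$ containing every atom that lies in $S_i$ for two different indices $i$.

A split with interface $I$ gives the strict decomposition
$$(B,\,U,\,U),\qquad (T,\ At\setminus U,\ I\cup(At\setminus U)),$$
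with rank 0 on $U$ and rank 1 elsewhere. We denote these two modules simply by $B$ and $T$. Transfinite splitting sequences [LT94] also give strict decompositions. Definition 3 is more liberal than either, since references through $not$, $M$, $\neg K$ and $\neg M$ may run in any direction.

The *join* of collections $Z_i\subseteq 2^{S_i}$ is
$$\bowtie_i Z_i=\{A\subseteq At: A\cap S_i\in Z_i\text{ for all }i\}.$$
The following lemma is a form of the module theorem [OJ08, JOTW09]. We include a proof because we need infinite families.

**Lemma 1.** *For a decomposition of an objective program $\Pi$, the collection $bs(\Pi)$ is the join of the collections of belief sets of the modules.*

*Proof.* A set $A$ is a model of $\Pi$ iff each $A\cap S_i$ is a model of $\Pi_i$, so assume that it is one. If $\Delta\subseteq A\cap O_i$, then $A\setminus\Delta$ satisfies $\Pi_j^A$ for every $j\ne i$, because the heads of $\Pi_j$ avoid $\Delta$. Hence $A\setminus\Delta$ satisfies $\Pi^A$ iff $(A\cap S_i)\setminus\Delta$ satisfies $\Pi_i^A$.

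It remains to show that if $A\setminus\Delta$ satisfies $\Pi^A$ for a nonempty $\Delta\subseteq A$, then such a $\Delta$ exists inside a single $O_i$. Let $\Delta_0$ consist of the atoms of least rank in $\Delta$. Suppose $A\setminus\Delta_0$ violates a rule of $\Pi^A$. Since $A$ satisfies that rule, one of its head atoms is in $\Delta_0$. Its body atoms therefore have at most that rank. They avoid $\Delta_0$, so they avoid $\Delta$. Then $A\setminus\Delta$ violates the rule too, a contradiction. ∎

Example 1 shows why the world views of a part are not enough. The rest of the program may remove belief sets, and this changes the reduct of the part. However, the rest can tell belief sets apart only by their values on the interface. We therefore solve each part under an assumption about which of these values survive.

**Definition 4 (Open View).** Let $P=(\Pi,O,S)$ be a module and $I$ an interface. A nonempty $X\subseteq2^S$ is an *open view* of $P$ if
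$$X=\{A\in bs(P,X): A\cap I\in X|_I\}.$$
Its *trace*, *offer* and *debt* are
$$\mathrm{tr}(X)=X|_I,\qquad \mathrm{off}(X)=bs(P,X)|_I,\qquad \mathrm{debt}(X)=\mathrm{off}(X)\setminus\mathrm{tr}(X).$$

The debt lists the values that the module would accept but that were assumed not to survive. The open views of a bottom with empty debt are exactly its world views.

**Example 2.** Let $B$ consist of rules 1 and 2 of Example 1, and let $I=\{b\}$. Under G91 there are three open views.

| open view | trace | debt |
|---|---|---|
| $\{\{a,c\},\{b,c\}\}$ | $\{\emptyset,\{b\}\}$ | $\emptyset$ |
| $\{\{a\}\}$ | $\{\emptyset\}$ | $\{\{b\}\}$ |
| $\{\{b,c\}\}$ | $\{\{b\}\}$ | $\{\emptyset\}$ |

**Definition 5 (Solution).** For each module $P_i$ of a decomposition with interface $I$, let $X_i$ be an open view of $P_i$. Put
$$D=\{v\subseteq I: v\cap S_i\in\mathrm{off}(X_i)\text{ for all }i\}.$$
The family $(X_i)$ is a *solution* if $\mathrm{tr}(X_i)=D|_{S_i}$ for every $i$.

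Whether a family is a solution depends only on its traces and offers. We can now state the main theorem.

**Theorem 1.** *Let $(P_i)$ be a decomposition of a program $\Pi$, with interface $I$. Assume that the reduct is that of G91, or that the reduct is local and the decomposition is strict.*

1. *The map $W\mapsto(W|_{S_i})_i$ is a bijection from the world views of $\Pi$ onto the solutions. Its inverse is the join.*
2. *If the decomposition is strict, a G91 world view $W$ is founded iff each $W|_{S_i}$ is founded for $P_i$.*

*Proof.* We first prove an identity about joins. Let $Z_i\subseteq 2^{S_i}$ be arbitrary, and let $D=\{v\subseteq I:v\cap S_i\in Z_i|_I\text{ for all }i\}$. Then
$$(\bowtie_j Z_j)|_{S_i}=\{A\in Z_i:A\cap I\in D|_{S_i}\}.\tag{1}$$
If $C$ is in the join, then $C\cap I\in D$, which gives the inclusion from left to right. Conversely, let $A\in Z_i$ and $A\cap I=v\cap S_i$ with $v\in D$. Put $A_i=A$, and for each $j\ne i$ choose $A_j\in Z_j$ with $A_j\cap I=v\cap S_j$. For $l\ne j$, an atom of $A_l\cap S_j$ lies in $I$, hence in $v$, hence in $A_j$. So $C=\bigcup_jA_j$ satisfies $C\cap S_j=A_j$ for all $j$. This proves (1).

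Next, let $W$ be any nonempty collection. The reduct $\Pi_i^W$ depends only on $W|_{S_i}$. The G91 reduct creates no positive body atoms, and a local reduct creates them only from $kpos(r)$. Under either hypothesis, the modules $(\Pi_i^W,O_i,S_i)$ therefore form a decomposition of $\Pi^W$. By Lemma 1,
$$bs(\Pi^W)=\ \bowtie_i bs(P_i,W|_{S_i}).\tag{2}$$

*Part 1.* Let $W$ be a world view, $X_i=W|_{S_i}$ and $Z_i=bs(P_i,X_i)$. By (2), $W=\ \bowtie_iZ_i$. By (1),
$$X_i=\{A\in Z_i:A\cap I\in D|_{S_i}\}.$$
Since $D|_{S_i}\subseteq Z_i|_I$, it follows that $X_i|_I=D|_{S_i}$. Thus each $X_i$ is an open view and $(X_i)$ is a solution. Moreover
$$W\subseteq\ \bowtie_iX_i\subseteq\ \bowtie_iZ_i=W,$$
so the join recovers $W$.

Conversely, let $(X_i)$ be a solution. Put $Z_i=bs(P_i,X_i)$ and $W=\ \bowtie_iZ_i$. By (1) and Definitions 5 and 4,
$$W|_{S_i}=\{A\in Z_i:A\cap I\in\mathrm{tr}(X_i)\}=X_i .$$
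In particular $W$ is nonempty, and (2) gives $bs(\Pi^W)=W$.

*Part 2.* Suppose $W|_{S_i}$ has an unfounded set for $P_i$. Replace each of its pairs $(\Delta,A)$ by $(\Delta,C)$, where $C\in W$ and $C\cap S_i=A$. A rule supporting $(\Delta,C)$ has a head atom in $O_i$. It therefore belongs to $\Pi_i$ and supports $(\Delta,A)$. So the new set is unfounded for $\Pi$.

Conversely, let $\mathcal S$ be unfounded for $\Pi$. Let $\rho$ be the least rank of an atom occurring in any of its sets $\Delta$, and let $O_i$ contain the atoms of rank $\rho$. Write $\Delta_0$ for the set of atoms of rank $\rho$ in $\Delta$, and put
$$\mathcal S_0=\{(\Delta_0,A\cap S_i):(\Delta,A)\in\mathcal S,\ \Delta_0\ne\emptyset\}.$$
Suppose $r\in\Pi_i$ supports the pair $(\Delta_0,A\cap S_i)$ of $\mathcal S_0$. Then $\emptyset\ne head(r)\cap A\subseteq\Delta_0\subseteq\Delta$. By strictness, the atoms of $pos(r)\cup kpos(r)$ have rank at most $\rho$. Such an atom lies in a set $\Delta'$ of $\mathcal S$ only if it lies in $\Delta'_0$. Hence $r$ supports $(\Delta,A)$ in $\mathcal S$, which is impossible. So $\mathcal S_0$ is unfounded for $P_i$. ∎

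For a split with open views $X$ and $Y$, we have $D=\mathrm{off}(X)\cap\mathrm{off}(Y)$. This gives the splitting set theorem.

**Corollary 1.** *Let $U$ split $\Pi$ into $B$ and $T$, with interface $I$. Under G91, G11 or K15, the world views of $\Pi$ correspond one-to-one, by $W=X\bowtie Y$, to the pairs of an open view $X$ of $B$ and an open view $Y$ of $T$ such that*
$$\mathrm{tr}(X)=\mathrm{tr}(Y)\qquad\text{and}\qquad\mathrm{debt}(X)\cap\mathrm{off}(Y)=\emptyset .$$
*The FAEEL world views correspond to those G91 pairs in which $X$ and $Y$ are founded for their modules.*

**Example 3.** The top $\{\leftarrow b\}$ of Example 1 has one open view, with trace and offer $\{\emptyset\}$. It matches only the second row of Example 2. We obtain the world view $\{\{a\}\}$.

Corollary 1 does not conflict with the counterexamples of [CFF21] for G11 and K15, which concern the world views of the bottom and not its open views.

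**For the rest of the paper the semantics is G91.**

## 4 Splitting and Safety

We now ask when debts can be ignored. Let $X$ be a world view of $B$, and let $Y$ be an open view of $T$ with the same trace. By Corollary 1, $X\bowtie Y$ is always a world view of $\Pi$. We call the split *bottom-up* if every world view of $\Pi$ arises in this way. Watson's condition reads as follows in our notation.

**Definition 6 (Safe).** A split is *safe* if, for every nonempty $W$ with $W|_U\subseteq bs(B^W)$, each belief set of $B^W$ is the restriction to $U$ of a belief set of $\Pi^W$.

The next condition concerns the top alone.

**Definition 7 (Lenient).** A top with interface $I$ is *lenient* if each of its open views has offer $2^I$.

Whenever we vary the bottom or the top over a fixed $I$, we assume that they share no atoms outside $I$.

**Theorem 2.**

1. *Every safe split, finite or infinite, is bottom-up.*
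2. *A top is lenient iff its union with every bottom is bottom-up. If it is not lenient, there is a counterexample with an objective bottom.*
3. *Deciding whether a finite top with a finite interface is lenient is $\Pi^P_3$-complete.*

*Proof.* *Part 1.* For a world view $W$, Corollary 1 gives $W|_U\subseteq bs(B^W)$. Safety gives the reverse inclusion, so $W|_U$ is a world view of $B$.

*Part 2.* If $T$ is lenient, the second condition of Corollary 1 says that the debt is empty.

Otherwise, take an open view $Y$ of $T$, with trace $V$, and a set $v_0\subseteq I$ outside its offer. For $v,w\in V\cup\{v_0\}$, let $B$ contain the following rules, where $s_v$, $t_v$ and $u$ are new atoms:
$$s_v\ or\ t_v\leftarrow\qquad \leftarrow s_v,s_w\ \ (v\neq w)\qquad u\leftarrow s_v\qquad\leftarrow not\ u\qquad a\leftarrow s_v\ \ (a\in v).$$
This program has one belief set $A_v$ for each $v\in V\cup\{v_0\}$, and $A_v\cap I=v$. So $X=\{A_v:v\in V\}$ is an open view with trace $V$ and debt $\{v_0\}$. By Corollary 1, $X\bowtie Y$ is a world view. Its restriction $X$ is not a world view of $B$.

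*Part 3.* We show that failure of leniency is $\Sigma_3^P$-complete. Let the module $T$ have $n$ atoms. Guess $v_0\subseteq I$ and a nonempty collection $Y_0$ of at most $2n+1$ sets. Put $Y'=\{A\in bs(T,Y_0):A\cap I\in Y_0|_I\}$. With a $\Sigma^P_2$ oracle we can check that

- $Y_0\subseteq Y'$,
- no $A\in Y'$ has $A\cap\{a\}\notin Y_0|_{\{a\}}$ for any atom $a$, and
- $v_0\notin bs(T,Y_0)|_I$.

If the checks succeed, then $T^{Y'}=T^{Y_0}$, so $Y'$ is an open view that does not offer $v_0$. Conversely, given such an open view $Y$, choose a nonempty $Y_0\subseteq Y$ with the same restriction to every single atom. Two members per atom suffice. Then $T^{Y_0}=T^Y$ and $Y_0\subseteq Y'\subseteq Y$, so the checks succeed.

For hardness, let $\Pi$ be a finite program and $x$ a new atom. Take $T=\Pi\cup\{\leftarrow x\}$ and $I=\{x\}$. The open views of $T$ are the world views of $\Pi$, and none of them offers $\{x\}$. So $T$ fails to be lenient iff $\Pi$ has a world view. That problem is $\Sigma^P_3$-hard [Tru11, Theorem 2]. ∎

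Part 1 contains Watson's theorem and extends it to infinite programs. To see this, take $I=U$ and a world view $X$ of $B$. An open view of $T$ with trace $X$, restricted to $At\setminus U$, is a multi-view in Watson's sense. Conversely, let $Y_0$ be a consistent multi-view. Safety, applied to $\{A\cup C:A\in X,\ C\in Y_0\}$, shows that every member of $X$ has an extension. The collection that Watson assembles is then an open view of $T$ with trace $X$.

Part 2 contains the main theorem of [CFF21]. If $T$ mentions $I$ only subjectively, its reducts do not mention $I$ at all, so $T$ is lenient. Its open views with trace $V$ are the products of $V$ with the world views of the top simplified by $V$. Adding Theorem 1(2) gives the theorem of [Fan19] for our syntax.

**Example 4.** The top $\{d\leftarrow a;\ \leftarrow Mb\}$ with interface $\{a,b\}$ is lenient, since $Mb$ is false in each of its open views. Over the bottom $\{a\ or\ b\leftarrow\}$ it is not safe, and it uses $a$ objectively. Neither earlier theorem applies to it.

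## 5 Splitting and Communication

Corollary 1 has the bottom report traces and debts. We show that, once dominated debts are discarded, none of this information can be dropped. The argument is of the Myhill–Nerode kind.

In this section programs are finite, $|I|=k$ and $m=2^k$. Let $\mathcal A$ be the set of pairs $(V,N)$ of disjoint subsets of $2^I$ with $V\neq\emptyset$.

**Definition 8 (Profile).** The *profile* of a bottom $B$ is the set of pairs $(V,N)\in\mathcal A$ such that $B$ has an open view with trace $V$ and debt contained in $N$.

**Definition 9 (Indistinguishable).** Bottoms $B$ and $B'$ are *indistinguishable* if, for every top $T$, the program $B\cup T$ has a world view iff $B'\cup T$ has one.

We first show that every conceivable behavior occurs. For $v\subseteq I$, write $[v]$ for the body consisting of $a$ for $a\in v$ and $not\ a$ for $a\in I\setminus v$.

**Lemma 2.** *Let $R,Q\subseteq\mathcal A$.*

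1. *There is a bottom $B_R$ for which the pairs $(\mathrm{tr}(X),\mathrm{debt}(X))$ of open views are exactly the members of $R$.*
2. *There is a top $T_Q$ for which the pairs $(\mathrm{tr}(Y),\,2^I\setminus\mathrm{off}(Y))$ of open views are exactly the members of $Q$.*

*Proof.* *Part 1.* Take a new atom $c_{p,v}$ for each $p=(V,N)\in\mathcal A$ and $v\in V\cup N$. Let $C_R$ contain the disjunction of all the $c_{p,v}$ as a fact and, for all such $p$ and $v$, the rules
$$g_p\leftarrow c_{p,v}\qquad e_v\leftarrow c_{p,v}\qquad a\leftarrow c_{p,v}\ \ (a\in v)$$
$$bad\leftarrow g_p,\neg Kg_p\qquad\qquad bad\leftarrow g_p\ \ (p\notin R)$$
$$bad\leftarrow g_p,\neg Me_v\ \ (v\in V)\qquad\qquad bad\leftarrow g_p,Me_v\ \ (v\in N).$$
Put $B_R=C_R\cup\{\leftarrow bad\}$. Every belief set of a reduct of $B_R$ has the form $A_{p,v}=\{c_{p,v},g_p,e_v\}\cup v$.

Let $X$ be an open view containing some $A_{p,v}$, where $p=(V,N)$. No rule for $bad$ fires in this set. By the second line, $p\in R$ and all members of $X$ contain $g_p$. By the third line, $X=\{A_{p,w}:w\in V\}$.

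Conversely, take this $X$ for some $p\in R$. In the reduct by $X$, the atom $bad$ follows from every $g_q$ with $q\ne p$, and it does not follow from $g_p$. The belief sets are therefore the $A_{p,w}$ with $w\in V\cup N$. So $X$ is an open view with trace $V$ and debt $N$.

*Part 2.* Let $T_Q$ contain the disjunction of new atoms $h_p$, $p\in\mathcal A$, as a fact. For all $p=(V,N)\in\mathcal A$ and $v\subseteq I$, add
$$f_v\leftarrow[v]\qquad\leftarrow h_p,\neg Kh_p\qquad\leftarrow h_p\ \ (p\notin Q)$$
$$\leftarrow h_p,\neg Mf_v\ \ (v\in V)\qquad\leftarrow h_p,Mf_v\ \ (v\notin V)\qquad\leftarrow h_p,f_v\ \ (v\in N).$$
Belief sets have the form $v\cup\{f_v,h_p\}$. If an open view has a member containing $h_p$, the first line forces $p\in Q$ and $Kh_p$. The second line then forces the view to be $\{v\cup\{f_v,h_p\}:v\in V\}$. Conversely, for $p\in Q$, the reduct by this collection has exactly the belief sets $v\cup\{f_v,h_p\}$ with $v\notin N$. So the collection is an open view with trace $V$ and offer $2^I\setminus N$. ∎

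Let $d_j$ be the $j$th Dedekind number, that is, the number of upward closed families of subsets of a $j$-element set.

**Theorem 3.** *Consider finite bottoms and tops over an interface of $k$ atoms, and let $m=2^k$.*

1. *Two bottoms are indistinguishable iff they have the same profile. In that case, for every top $T$, the world views of the two combined programs have the same restrictions to the atoms of the module $T$.*
2. *The number of classes of indistinguishable bottoms is exactly*
$$\prod_{j=0}^{m-1}d_j^{\binom mj}=2^{\Theta(3^m/\sqrt m)}.$$
*If only lenient tops are allowed, it is $2^{2^m-1}$.*
3. *Suppose one party holds the bottom and another holds the top. To decide whether the union has a world view, $\Theta(3^m/\sqrt m)$ bits of communication are sufficient and, in the worst case, necessary. The lower bound allows any number of rounds and randomization with bounded error.*
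4. *With one additional interface atom, the lower bound in part 3 holds for a family of constraint-free bottoms that all have the same unique world view.*

*Proof.* *Part 1.* By Corollary 1, a collection $Y$ is the restriction of a world view of $B\cup T$ to the atoms of the module $T$ iff $Y$ is an open view of $T$ and
$$(\mathrm{tr}(Y),\ 2^I\setminus\mathrm{off}(Y))\ \text{ belongs to the profile of } B.\tag{3}$$
So bottoms with equal profiles give the same restrictions, and in particular they are indistinguishable. By (3) and Lemma 2, $B\cup T_{\{p\}}$ has a world view iff $p$ is in the profile of $B$. So bottoms with different profiles can be distinguished.

*Part 2.* For each nonempty $V$, the sets $N$ paired with $V$ in a profile form an upward closed family of subsets of $2^I\setminus V$. Conversely, any $R$ with this property is the profile of $B_R$. For $0\le j<m$ there are $\binom mj$ sets $V$ whose complement has $j$ elements. This gives the product.

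For lenient tops, (3) involves only the $2^m-1$ pairs $(V,\emptyset)$. Each is tested by the lenient top $T_{\{(V,\emptyset)\}}$, and each set of them is realized by some $B_R$. This gives the second count.

For the estimate, let $w_j=\binom j{\lfloor j/2\rfloor}$ and $f(m)=\sum_{j<m}\binom mjw_j$. We have $2^{w_j}\le d_j\le3^{w_j}$. The first inequality counts subsets of a middle layer, and the second is Hansel's theorem [Han66]. So the logarithm of the product is $\Theta(f(m))$.

Since $w_j=\Theta(2^j/\sqrt{j+1})$,
$$f(m)+w_m=\Theta\big(3^m\,\mathbb E[(Z+1)^{-1/2}]\big),$$
where $Z$ is binomial with parameters $m$ and $2/3$. The expectation is at least $(m+1)^{-1/2}$. It is at most
$$\mathbb E[(Z+1)^{-1}]^{1/2}\le\Big(\frac{3}{2(m+1)}\Big)^{1/2}.$$
As $w_m\le 2^m$, we obtain $f(m)=\Theta(3^m/\sqrt m)$.

*Part 3.* The holder of the bottom can name its profile with $O(f(m))$ bits, and by (3) this determines the answer.

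For the lower bound, let $\mathcal A_0$ consist of the pairs $(V,N)\in\mathcal A$ with $|N|=\lfloor(m-|V|)/2\rfloor$. It has $f(m)$ elements. Let $R,Q\subseteq\mathcal A_0$. By (3), $B_R\cup T_Q$ has a world view iff there are $(V,N)\in R$ and $(V,N')\in Q$ with $N\subseteq N'$. Since $|N|=|N'|$, this says that $R\cap Q\ne\emptyset$. Deciding whether two subsets of an $n$-element set intersect requires $\Omega(n)$ bits, even with bounded error [KS92].

*Part 4.* Move the constraint $\leftarrow bad$ to the top and add $bad$ to the interface. The combined programs are unchanged, and the bottoms are now the $C_R$. Any reduct of $C_R$ has one belief set for each $c_{p,v}$, namely $A_{p,v}$ with or without $bad$. For $k\ge1$ the set $\mathcal A$ has more than one element, so every $Kg_p$ is false in a world view. Hence the collection of all sets $A_{p,v}\cup\{bad\}$ is the unique world view of $C_R$, whatever $R$ is. ∎

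**Example 5.** With one interface atom, lenient tops distinguish 8 classes of bottoms and arbitrary tops distinguish $2\cdot3^2=18$. With two atoms the numbers are $2^{15}$ and $2\cdot3^4\cdot6^6\cdot20^4$, which exceeds $10^{12}$.

Part 4 shows that no theorem which uses only the world views of the bottom can hold for all splitting sets.

## 6 Splitting and Stratification

Watson used his theorem to evaluate safe stratified programs one stratum at a time. We now do this without safety, by passing traces and offers from each stratum to the next. The definition below includes his.

**Definition 10 (Stratification).** A *stratification* of a finite program divides its atoms into disjoint, possibly empty sets $O_0,\dots,O_{z-1}$ and its rules into *strata* $\Pi_0,\dots,\Pi_{z-1}$. In each rule of $\Pi_t$,

- the head atoms are in $O_t$,
- the atoms of objective literals are in $O_0\cup\dots\cup O_t$, and
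- the atoms of subjective literals are in $O_0\cup\dots\cup O_{t-1}$.

Let $I_t$ be the set of atoms of $O_0\cup\dots\cup O_{t-1}$ that occur in $\Pi_t\cup\dots\cup\Pi_{z-1}$. The *width* of the stratification is $\max_t|I_t|$.

Note that $I_0=I_z=\emptyset$ and $I_{t+1}\subseteq I_t\cup O_t$. The width places no bound on the size of a stratum. The modules $P_t=(\Pi_t,O_t,I_t\cup O_t)$ form a decomposition, with rank $t$ on $O_t$.

A nonempty $V\subseteq2^{I_t}$ determines the reduct of $\Pi_t$, and hence the relation
$$E_t(V)=\{(A\cap I_t,\ A\cap I_{t+1}):A\in bs(P_t,V)\}.$$
We write $E[F]$ for the image of a set $F$ under a relation $E$. The algorithm is as follows.

1. For $0\le t\le z$, create a vertex at level $t$ for each pair $(V,F)$ with $\emptyset\ne V\subseteq F\subseteq2^{I_t}$. The pair stands for a trace and an offer of the strata below $t$.
2. Draw an edge from $(V,F)$ at level $t$ to $(V',F')$ at level $t+1$ if
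$$F'=E_t(V)[F]\qquad\text{and}\qquad V=F\cap E_t(V)^{-1}[V'].$$
3. Count the paths from level $0$ to level $z$.

The Exponential Time Hypothesis [IP01] implies that satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $2^{o(n)}$.

**Theorem 4.** *Let a finite program $\Pi$ be given with a stratification having $z$ strata and width $k$.*

1. *The paths counted above correspond one-to-one to the world views of $\Pi$. The algorithm needs at most $12^kz$ tests for the existence of a belief set, each on a reduct of one stratum extended by facts and one-literal constraints. The remaining work takes time $2^{O(2^k)}(|\Pi|+z)^{O(1)}$.*
2. *Under the Exponential Time Hypothesis, the existence of a world view cannot be decided in time $2^{o(2^k)}(|\Pi|+z)^{O(1)}$, even if every stratum has $O(k)$ atoms.*

*Proof.* *Part 1.* Fix nonempty sets $V_t\subseteq2^{I_t}$ for $0\le t\le z$, and let $Z=bs(\bigcup_{t<z}\Pi_t^{V_t})$. Call $(v_0,\dots,v_z)$ a *thread* if $(v_t,v_{t+1})\in E_t(V_t)$ for all $t<z$.

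We claim that the threads are exactly the sequences $(A\cap I_t)_t$ with $A\in Z$. By Lemma 1, each such sequence is a thread. Conversely, given a thread, choose $A_t\in bs(P_t,V_t)$ witnessing each step. An atom shared by $P_s$ and $P_t$, where $s<t$, lies in all of $I_{s+1},\dots,I_t$. So $A_s,\dots,A_t$ agree on it. The union of the $A_t$ therefore restricts to each $A_t$, and it belongs to $Z$ by Lemma 1.

Let $L_t=Z|_{I_t}$, the set of $t$th entries of threads. If $W$ is a world view and $V_t=W|_{I_t}$, then $Z=W$ and so $L_t=V_t$. Conversely, if $L_t=V_t$ for all $t$, then $Z$ is nonempty and $\Pi^Z=\bigcup_t\Pi_t^{V_t}$, so $Z$ is a world view. World views thus correspond one-to-one to the sequences $(V_t)$ with $L_t=V_t$ for all $t$.

Define $F_0=\{\emptyset\}$ and $F_{t+1}=E_t(V_t)[F_t]$, so that $F_t$ is the set of values reachable from level 0. A value lies on a thread iff it is reachable and can be continued to level $z$. Hence
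$$L_z=F_z,\qquad L_t=F_t\cap E_t(V_t)^{-1}[L_{t+1}].$$
By downward induction, $L_t=V_t$ for all $t$ iff the $V_t$ satisfy these same equations. Levels $0$ and $z$ each have the single vertex $(\{\emptyset\},\{\emptyset\})$. So the equations hold iff $(V_t,F_t)_t$ is a path, and every path has this form.

The reduct $\Pi_t^V$ depends only on the restrictions of $V$ to single atoms, so each stratum has at most $3^k$ reducts. For each reduct we test at most $4^k$ pairs $(v,v')$. A test adds the atoms of $v$ as facts, together with constraints fixing the value $v'$ on $I_{t+1}$. Each level has at most $3^{2^k}$ vertices, and the paths can be counted level by level. This gives the stated bounds.

*Part 2.* Let $\varphi$ be a 3-CNF formula over the variables $1,\dots,n$, and let $l=\lceil\log_2(n+1)\rceil$. The first stratum consists of the facts $x_j\ or\ y_j\leftarrow$ for $1\le j\le l$. Its belief sets encode, through the atoms $x_j$, the numbers $0,\dots,2^l-1$. Let $[i]$ be the body over $x_1,\dots,x_l$ that recognizes the number $i$.

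For each variable $i$, add two consecutive strata,
$$\{q_i\leftarrow[i]\}\qquad\text{and}\qquad\{\leftarrow q_i,\neg Mq_i\}.$$
For each clause $C$, also add two consecutive strata. The first contains $q_{C,i}\leftarrow[i]$ for each variable $i$ of $C$. The second is a single constraint. Its body has $\neg Mq_{C,i}$ for each positive literal $i$ of $C$, and $Mq_{C,i}$ for each negative one.

The rules other than constraints have one belief set for each number below $2^l$. A candidate world view is thus a nonempty set $V$ of numbers. In the reduct by $V$, the constraints for variables remove exactly the numbers in $\{1,\dots,n\}\setminus V$. The constraint for $C$ removes everything if the assignment "$i$ is true iff $i\in V$" falsifies $C$, and otherwise it removes nothing.

So $V$ is a world view iff it contains every number outside $\{1,\dots,n\}$, including 0, and its assignment satisfies $\varphi$. The program has size polynomial in $n$, its width $k$ lies between $l$ and $l+3$, and each stratum has $O(k)$ atoms. Since $2^k=O(n)$, an algorithm with the stated running time would decide $\varphi$ in time $2^{o(n)}$. ∎

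## 7 Conclusion

Every splitting set of a ground epistemic specification can be used under G91, G11, K15 and FAEEL, once the world views of the parts are replaced by open views. Under G91, safety and the syntactic condition of epistemic splitting are two ways of ensuring that no debt arises, and leniency is the exact condition on a top. For finite programs under G91, the profile records precisely what a top can observe of a bottom, and the same bookkeeping evaluates stratified programs that are not safe.

We have not established the results of Sections 4 to 6 for the other three semantics. Theorem 1 also does not cover semantics that select among candidate world views by a global maximality condition, such as that of Shen and Eiter (see [FFG22]). It would be interesting to know how much more a bottom must report in that case.
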